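\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{claim}{Claim}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\BR}{\mathsf{BR}}
\newcommand{\PPV}{\mathsf{PPV}}
\newcommand{\NPV}{\mathsf{NPV}}
\newcommand{\Supp}{\mathsf{Supp}}

\title{Optimal Fair Decisions from Calibrated Scores:\\ How little can we defer?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Canetti, Cohen, Dikkala, Ramnarayan, Scheffler and Smith showed that a post-processor that may \emph{defer} can turn calibrated scores into decisions whose positive and negative predictive values and false positive and false negative rates all agree across protected groups, on the non-deferred cases. Their method can defer on almost everyone when almost no deferrals are needed. We determine the exact trade-off between deferral and accuracy. Our results are as follows.
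\begin{itemize}
\item For any number of disjoint groups and any deferral rates, we characterize all score distributions and all confusion matrices that the groups can be made to share. It always suffices to defer on one interval of scores per group.
\item We give a formula for the smallest possible deferral rate. It is at most the largest Kolmogorov distance between two groups' score distributions, however many groups there are. We also minimize the total deferral rate under accuracy constraints, exactly and in polynomial time.
\item For intersecting groups, it is NP-hard to decide whether any randomized post-processor equalizes the four measures while doing better than a coin toss. This holds with four score values. With three, the problem is solvable in polynomial time.
\end{itemize}
\end{abstract}

\section{Introduction}

A decision made from incomplete information will sometimes be wrong, and one way to judge its fairness is to ask whether its mistakes fall alike on different groups. Four statistics are commonly compared: the positive and negative predictive values (PPV, NPV) and the false positive and false negative rates (FPR, FNR). When base rates differ, they cannot all be equalized outside of degenerate cases \cite{Cho17,KMR17}.

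Canetti et al.\ \cite{CCD19} proposed a partial way out. They start from a score that is calibrated within each group and let the post-processor pass some cases to another decision maker. Their main theorem \cite[Theorem 4.1]{CCD19} states that selective deferral can turn the score distribution $P_g$ of a group into any distribution $R$ whose support lies in that of $P_g$. The fraction of the group that is not deferred is $\min_s P_g(s)/R(s)$. Once all groups share $R$, any group blind rule equalizes the four statistics on the decided cases.

Whichever $R$ is used, this method defers on at least a fraction
\begin{equation}\label{eq:old}
1-\sum_s\min_g P_g(s)
\end{equation}
of some group. For two groups this is the total variation distance. It can be close to $1$ for distributions that differ by a tiny shift, and it grows as groups are added. Since each deferral has a cost, we ask:
\begin{quote}
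Among all post-processors that equalize the four statistics, how rarely can one defer, and how accurate can the remaining decisions be?
\end{quote}

\paragraph{Results: Optimal post-processing with deferrals.}
Our main result (Theorems~\ref{thm:soft} and~\ref{thm:hard}) replaces the construction above by a necessary and sufficient condition, with no assumption relating the groups' supports. Fix a deferral rate for each group and a base rate for the decided cases. Then one explicit convex function describes everything that can be achieved. In particular there is a \emph{best} common score distribution, and all others, including those produced in \cite{CCD19}, are obtained from it by discarding information. This settles the question, left open there, of what deferrals can achieve in combination with mass averaging.

\paragraph{Results: Minimizing deferrals.}
We compute the least $\delta^*$ such that the four statistics can be equalized while deferring on at most a fraction $\delta^*$ of each group (Theorem~\ref{thm:rate}). It is determined by a single pair of groups. It never exceeds \eqref{eq:old}, and for scores with a fixed amount of spread it is within a constant factor of the largest gap between base rates. In Example~\ref{ex:gap} the earlier method defers on nearly the whole population, while ours defers on almost no one and has nearly the error of the best unconstrained rule.

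If the groups may have different deferral rates, minimizing the overall rate is a problem with bilinear constraints. We solve it exactly, in time polynomial in both the number of groups and the number of scores (Theorem~\ref{thm:alg}).

\paragraph{Results: Intersecting groups.}
Canetti et al.\ also ask about groups that intersect. For disjoint groups that share two score values, their method always yields fair decisions that are better than chance. We show that this guarantee fails for intersecting groups, and that recognizing when such decisions exist is NP-hard (Theorem~\ref{thm:np}).

\paragraph{Extensions and open problems.}
We assume exact calibration and known score distributions, and we ask for exact equality. Our hardness result depends on exactness, and we leave open the approximate problem for intersecting groups. We also do not treat labels with more than two values.

\subsection{Related work}

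The closest work after \cite{CCD19} concerns predictive values without deferrals. Baumann, Hann\'ak and Heitz \cite{BHH22} find optimal rules with equal PPV and NPV for continuous scores. Benger and Ligett \cite{BL26} characterize the achievable predictive values for finitely many scores. They also minimize the disparity in error rates, which in their setting generally cannot be removed. Their one-group characterization is the case of Theorem~\ref{thm:hard} with one group and no deferrals. Like them, and like Hardt, Price and Srebro \cite{HPS16}, we randomize threshold rules to reach interior points. Reich and Vijaykumar \cite{RV21} reconcile calibrated scores with equal error rates, without requiring equal predictive values, and view post-processing as a mean-preserving contraction.

Fairness with abstention has been studied through training objectives \cite{MPZ18,Lee21}, under demographic parity \cite{SC21}, and through multicalibration \cite{CK25}. Yin et al.\ \cite{Yin24} relate abstention rates to the feasibility of an integer program over a labeled sample, for demographic parity, equal opportunity and equalized odds separately. Charusaie and Samadi \cite{CS24} derive optimal constrained deferral rules from a generalized Neyman--Pearson lemma. They prove NP-hardness for deterministic rules, whereas our hardness result allows randomization. To our knowledge, the deferral rate needed to equalize all four statistics has not been determined before.

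Our tools for disjoint groups come from the classical theory of the convex order \cite{SS07}. The relation between one group's distribution and a target is the extended convex order of Beiglb\"ock and Juillet \cite{BJ16}, and the interval in Lemma~\ref{lem:window} is what they call the shadow of an atom. Combining the groups uses the lattice structure of the convex order \cite{KR00}. We prove the forms of these facts that we need, apart from Fact~\ref{fact:convex}. Our hardness proof is a reduction from a problem of Matsui \cite{Mat96}.

\section{Preliminaries}

We use the model of \cite{CCD19}. A random individual has a true type $Y\in\{0,1\}$, a group $g$ from a finite set $\G$, and a score $S\in[0,1]$ taking finitely many values. Groups are disjoint until Section~\ref{sec:intersect}. We write $\pi_g>0$ for the probability of group $g$, and $\Pr_g$, $\E_g$ for probability and expectation within it.

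A \emph{post-processor} is a randomized function of $(S,g)$. A \emph{hard} one outputs $0$, $1$ or the deferral symbol $\bot$. A \emph{soft} one outputs $\bot$ or one of finitely many scores. Its \emph{coverage} $c_g$ is the probability within $g$ that it does not defer, and $1-c_g$ is its \emph{deferral rate}. We always require $c_g>0$. The word \emph{conditional} means conditioned on not deferring.

\subsection{Calibration and Accuracy Profiles}

The score is \emph{groupwise calibrated}: $\Pr_g[Y=1\mid S=s]=s$. A soft post-processor is \emph{calibrated} if its non-deferred outputs have the same property. The distribution $P_g$ of $S$ in group $g$ is its \emph{accuracy profile} (AP). Its mean is the base rate $\BR_g=\Pr_g[Y=1]$.

For a distribution $P$ with nondecreasing quantile function $Q_P$, let
\[
L_P(x)=\int_0^xQ_P(w)\,dw,\qquad U_P(x)=\int_{1-x}^1Q_P(w)\,dw\qquad(0\le x\le1).
\]
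The function $L_P$ is convex, $U_P$ is concave, and $L_P(x)+U_P(1-x)$ is the mean of $P$. Let also $A_P(s)=\E_{S\sim P}(s-S)_+$ and $B_P(s)=\E_{S\sim P}(S-s)_+$. We abbreviate the subscript $P_g$ to $g$. The integral $\int_0^x(s-Q_P)$ is at most $A_P(s)$, with equality when $s$ is an $x$-quantile. This and its mirror image give
\begin{align}
L_P(x)&=\max_{s\in\Supp(P)}\big(sx-A_P(s)\big),& U_P(x)&=\min_{s\in\Supp(P)}\big(sx+B_P(s)\big),\label{eq:dual1}\\
A_P(s)&=\max_{0\le x\le1}\big(sx-L_P(x)\big),& B_P(s)&=\max_{0\le x\le1}\big(U_P(x)-sx\big).\label{eq:dual2}
\end{align}

A post-processor can give each individual a \emph{rank}, drawn uniformly from $\{w:Q_g(w)=S\}$. Within a group the rank is uniform on $(0,1)$, and an individual of rank $w$ has $Y=1$ with probability $Q_g(w)$.

\begin{fact}\label{fact:tub}
Let $E$ be an event determined by the score, the group and independent coins. If $\Pr_g[E]=x$, then $L_g(x)\le\Pr_g[E,\,Y=1]\le U_g(x)$.
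\end{fact}
\begin{proof}
By calibration the middle term is $\E_g[S\mathbf 1_E]=sx+\E_g[(S-s)\mathbf 1_E]$ for every $s$. This lies between $sx-A_g(s)$ and $sx+B_g(s)$. Apply \eqref{eq:dual1}.
\end{proof}

We call $R$ a \emph{mass averaging} of $W$ if there is a randomized map $T$ such that, for $S\sim W$, we have $T(S)\sim R$ and $\E[S\mid T(S)]=T(S)$. Such a map preserves calibration. The following fact goes back to Hardy, Littlewood and P\'olya, Blackwell, and Strassen.

\begin{fact}[{\cite[Section 3.A]{SS07}}]\label{fact:convex}
Let $W$ and $R$ be finitely supported distributions with the same mean. Then $R$ is a mass averaging of $W$ if and only if $L_R\ge L_W$ on $[0,1]$.
\end{fact}

\subsection{Group Fairness Measures}

We record the conditional confusion matrix of a hard post-processor on a group as a triple $M=(t,m,f)$. Here $t$ is the conditional probability of the output $0$, $m$ is the conditional base rate, and $f$ is the conditional probability of a false negative. The four entries of the matrix are
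\[
\mathrm{TP}=m-f,\qquad \mathrm{FP}=1-t-m+f,\qquad \mathrm{TN}=t-f,\qquad \mathrm{FN}=f.
\]
The measures PPV, NPV, cFPR and cFNR of \cite{CCD19} are, in that order,
\[
\frac{\mathrm{TP}}{\mathrm{TP}+\mathrm{FP}},\qquad
\frac{\mathrm{TN}}{\mathrm{TN}+\mathrm{FN}},\qquad
\frac{\mathrm{FP}}{\mathrm{FP}+\mathrm{TN}},\qquad
\frac{\mathrm{FN}}{\mathrm{FN}+\mathrm{TP}}.
\]
The \emph{conditional error} is $\mathrm{FP}+\mathrm{FN}=1-t-m+2f$.

\begin{definition}
A hard post-processor is \emph{fair} if $M$ is the same for all groups. A fair post-processor is \emph{informative} if PPV and NPV are defined and $\PPV+\NPV>1$, or equivalently if $f<mt$.
\end{definition}

\begin{claim}
Under a fair post-processor, each of the four measures is equal across groups or undefined in all of them. Conversely, if the four measures are defined and equal across groups and $\PPV+\NPV\notin\{0,2\}$, then the post-processor is fair.
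\end{claim}
\begin{proof}
The first statement is immediate. For the second, place TP, FP, TN, FN on a cycle in that order. Each measure fixes the ratio of two neighbors. Two neighbors cannot both vanish, because the measures are defined. Two opposite entries cannot both vanish, because $\PPV+\NPV\notin\{0,2\}$. So at most one entry vanishes, and it is the same in every group. The ratios along the nonzero entries then determine the matrix, whose entries sum to $1$.
\end{proof}

The excluded post-processors are always right or always wrong, so they defer on every score other than $0$ and $1$. Apart from these, fairness is the same as equality of the four measures.

\section{Optimal Post-Processing with Deferrals}\label{sec:main}

Fix coverages $c=(c_g)\in(0,1]^\G$. Define
\[
\ell(t)=\max_g\frac{L_g(c_gt)}{c_g},\qquad u(t)=\min_g\frac{U_g(c_gt)}{c_g},\qquad I(c)=\{m:\ell(1)\le m\le u(1)\}.
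\]
The interval $I(c)$ may be empty. For a number $m$, let
\[
\Lambda_{g,m}(t)=\max\left\{\frac{L_g(c_gt)}{c_g},\ m-\frac{U_g(c_g(1-t))}{c_g}\right\},
\qquad
\Lambda_m(t)=\max_g\Lambda_{g,m}(t).
\]
Thus $\Lambda_m(t)=\max\{\ell(t),\,m-u(1-t)\}$.

\subsection{Equalizing APs}

Call a distribution $R$ \emph{attainable} if some calibrated soft post-processor with coverages $c$ has conditional output distribution $R$ in every group.

\begin{theorem}\label{thm:soft}
For every groupwise calibrated score and all coverages $c$:
\begin{enumerate}
\item[(a)] A finitely supported distribution $R$ with mean $m$ is attainable if and only if $L_R\ge\Lambda_m$ on $[0,1]$.
\item[(b)] Some distribution with mean $m$ is attainable if and only if $m\in I(c)$. In that case there is a distribution $R_m$ with $L_{R_m}=\Lambda_m$, and the attainable distributions with mean $m$ are exactly the mass averagings of $R_m$.
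\item[(c)] All of these can be attained by deferring, in each group, on one interval of ranks that depends only on $P_g$, $c_g$ and $m$.
\end{enumerate}
\end{theorem}

The idea is that $c_g$ and $m$ fix both the size and the average score of the deferred set. Among all sets of that size and average, an interval is the least spread out, so removing it leaves the most informative scores. The next two lemmas make this precise.

\begin{lemma}\label{lem:lower}
Suppose a post-processor has coverage $c_g$ and conditional base rate $m$ on $g$. Then $L_g(c_g)\le c_gm\le U_g(c_g)$. Moreover, let $E$ be an event as in Fact~\ref{fact:tub} that is contained in the event $N$ of not deferring. If $\Pr_g[E\mid N]=t$, then $\Pr_g[E,\,Y=1\mid N]\ge\Lambda_{g,m}(t)$.
\end{lemma}
\begin{proof}
The first statement is Fact~\ref{fact:tub} applied to $N$. Let $y=\Pr_g[E,\,Y=1\mid N]$. The same fact applied to $E$ and to $N\setminus E$ gives $c_gy\ge L_g(c_gt)$ and $c_g(m-y)\le U_g(c_g(1-t))$.
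\end{proof}

\begin{lemma}\label{lem:window}
Suppose $L_g(c_g)\le c_gm\le U_g(c_g)$. There is an $\alpha\in[0,c_g]$ such that deferring on the ranks in $(\alpha,\alpha+1-c_g)$ leaves a conditional AP $W_g$ with mean $m$ and $L_{W_g}=\Lambda_{g,m}$.
\end{lemma}
\begin{proof}
The probability of being retained and having $Y=1$ is $L_g(\alpha)+U_g(c_g-\alpha)$. This is continuous in $\alpha$, equals $U_g(c_g)$ at $\alpha=0$, and equals $L_g(c_g)$ at $\alpha=c_g$. Choose $\alpha$ so that it equals $c_gm$.

If $c_gt\le\alpha$, the lowest fraction $t$ of the retained ranks is $(0,c_gt)$, so $L_{W_g}(t)=L_g(c_gt)/c_g$. Otherwise the highest fraction $1-t$ of the retained ranks is $(1-c_g(1-t),1)$, so $L_{W_g}(t)=m-U_g(c_g(1-t))/c_g$. In both cases $L_{W_g}(t)\le\Lambda_{g,m}(t)$. Lemma~\ref{lem:lower}, applied to the lowest fraction $t$ of the retained ranks, gives the reverse inequality.
\end{proof}

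\begin{proof}[Proof of Theorem~\ref{thm:soft}]
Let $R$ be attainable with mean $m$. By calibration, the conditional base rate is $m$ in every group. Let $E$ consist of the lowest fraction $t$ of the non-deferred outputs, with ties broken by fresh coins. By calibration again, $\Pr_g[E,\,Y=1\mid N]=L_R(t)$. Lemma~\ref{lem:lower} gives $L_R\ge\Lambda_{g,m}$ for every $g$.

Conversely, suppose $R$ has mean $m$ and $L_R\ge\Lambda_m$. At $t=1$ this gives $m\ge\ell(1)$, and at $t=0$ it gives $m\le u(1)$. So $m\in I(c)$, and Lemma~\ref{lem:window} applies to every group. Since $L_R\ge\Lambda_{g,m}=L_{W_g}$, Fact~\ref{fact:convex} turns each $W_g$ into $R$ while preserving calibration. This proves (a), (c), and the necessity of $m\in I(c)$.

Now let $m\in I(c)$. Then $\Lambda_m(0)=0$ and $\Lambda_m(1)=m$. The function $\Lambda_m$ is a maximum of finitely many convex piecewise linear functions with slopes in $[0,1]$, so it has the same properties. Its derivative is therefore the quantile function of a finitely supported distribution $R_m$ on $[0,1]$ with mean $m$. Part (a) and Fact~\ref{fact:convex} give the rest of (b).
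\end{proof}

For a direct comparison with \cite[Theorem 4.1]{CCD19}, fix a target $R$. The condition in (a) says that $L_g(c_gt)\le c_gL_R(t)$ and $c_gU_R(t)\le U_g(c_gt)$ for all $g$ and $t$. By \eqref{eq:dual1} and \eqref{eq:dual2}, the largest coverage at which group $g$ can reach $R$ is therefore
\[
\min_{s\in\Supp(P_g)}\ \min\left\{1,\ \frac{A_g(s)}{A_R(s)},\ \frac{B_g(s)}{B_R(s)}\right\},
\]
where ratios with denominator zero are omitted. This is always at least $\min_sP_g(s)/R(s)$. It is positive exactly when $\Supp(R)$ lies in the convex hull of $\Supp(P_g)$.

\subsection{Equalizing confusion matrices}

A fair post-processor need not work by equalizing APs first. The next theorem covers all fair post-processors, and shows that the same function $\Lambda_m$ governs them.

\begin{theorem}\label{thm:hard}
A confusion matrix $(t,m,f)$ is achieved by a fair post-processor with coverages $c$ if and only if
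\[
m\in I(c)\qquad\text{and}\qquad \Lambda_m(t)\le f\le m-\Lambda_m(1-t).
\]
When $f\le mt$, it is achieved by deferring on one interval of ranks in each group, and deciding the other cases by a mixture of a threshold rule and a coin toss.
\end{theorem}
\begin{proof}
For necessity, apply Lemma~\ref{lem:lower} to the events that the output is $0$ and that it is $1$.

For sufficiency, first suppose $f\le mt$. In group $g$, defer as in Lemma~\ref{lem:window}. The rule that outputs $0$ on the lowest fraction $t$ of the retained ranks, and $1$ on the rest, has matrix $(t,m,\Lambda_{g,m}(t))$. The rule that outputs $0$ with probability $t$ on every retained case has matrix $(t,m,mt)$. Since $\Lambda_{g,m}(t)\le f\le mt$, a mixture of the two has matrix $(t,m,f)$. If $f>mt$, apply this construction to $(1-t,m,m-f)$ and exchange the outputs.
\end{proof}

For fixed $t$ and $m$, all four measures improve as $f$ decreases. Convexity gives $\Lambda_m(t)+\Lambda_m(1-t)\le m$ for $m\in I(c)$, so the best value $f=\Lambda_m(t)$ is always achievable. It is the value obtained by applying a group blind threshold to $R_m$.

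\begin{corollary}
If $I(c)$ is nonempty, the least conditional error of a fair post-processor with coverages $c$ is
\[
\min_{0\le t\le1}\Big\{1-t+\ell(t)-u(1-t)+\operatorname{dist}\big(\ell(t)+u(1-t),\,I(c)\big)\Big\}.
\]
\end{corollary}
\begin{proof}
We minimize $1-t-m+2\Lambda_m(t)$ over $t$ and $m\in I(c)$. Since $2\max\{a,b\}=a+b+|a-b|$, this quantity equals $1-t+\ell(t)-u(1-t)+|\ell(t)+u(1-t)-m|$.
\end{proof}

\section{Minimizing Deferrals}

\subsection{The optimal deferral rate}

For groups $g$ and $h$, define
\begin{equation}\label{eq:delta}
\delta_{gh}=\min\{\delta\in[0,1]:\ U_g(\delta)-L_h(\delta)\ge\BR_g-\BR_h\},\qquad \delta^*=\max_{g,h}\delta_{gh}.
\end{equation}
The minimum exists because equality holds at $\delta=1$. In words, we remove the highest scores of $g$ and the lowest scores of $h$ at the same rate, until the base rate of $g$ no longer exceeds that of $h$.

We compare $\delta^*$ with the largest base rate gap, Kolmogorov distance and Wasserstein distance between two groups. Writing $F_g$ for the distribution function of $P_g$, these are
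\[
\Delta=\max_{g,h}|\BR_g-\BR_h|,\qquad \kappa=\max_{g,h}\sup_s|F_g(s)-F_h(s)|,\qquad \omega=\max_{g,h}\int_0^1|Q_g-Q_h|.
\]
Let $\sigma=\min_g\big(U_g(1/2)-L_g(1/2)\big)$ be the least mean absolute deviation of a group's scores from their median. Let $e=\min_g\E_g[\min\{S,1-S\}]$ be the least error that a non-deferring post-processor can have on any one group.

\begin{theorem}\label{thm:rate}
Let $0\le\delta<1$.
\begin{enumerate}
\item[(a)] A fair post-processor with all deferral rates at most $\delta$ exists if and only if $\delta\ge\delta^*$.
\item[(b)] If $\delta\ge\delta^*$, there is one with all deferral rates equal to $\delta$ and conditional error at most $(e+2\omega)/(1-\delta)$.
\item[(c)] We have $\Delta\le\delta^*\le\kappa$. If $0<\Delta\le2\sigma$, then also $\delta^*\le\Delta/(\Delta+2\sigma)$.
\item[(d)] An informative fair post-processor exists if and only if there is a number $r$ such that every group has scores strictly below and strictly above $r$. In that case $\delta^*<1$, and for every $\delta\in(\delta^*,1)$ there is one with all deferral rates equal to $\delta$.
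\end{enumerate}
\end{theorem}

\begin{proof}
In this proof a number $c$ also denotes the coverage vector with all entries $c$.

(a) The average $L_g(x)/x$ is nondecreasing in $x$, and $U_g(x)/x$ is nonincreasing. So lowering coverages can only enlarge the interval $I$. By Theorem~\ref{thm:hard}, the required post-processor exists if and only if $I(1-\delta)$ is nonempty, that is,
\begin{equation}\label{eq:pair}
L_g(1-\delta)\le U_h(1-\delta)\qquad\text{for all }g,h.
\end{equation}
Since $L_g(1-\delta)=\BR_g-U_g(\delta)$ and $U_h(1-\delta)=\BR_h-L_h(\delta)$, this is the inequality in \eqref{eq:delta}. The function $U_g-L_h$ is concave, so that inequality holds exactly on $[\delta_{gh},1]$.

(b) Let $c=1-\delta$ and $m\in I(c)$, and let $g$ attain the minimum in the definition of $e$. For every $h$ we have $|L_g-L_h|\le\omega$ and $|U_g-U_h|\le\omega$. Hence $\Lambda_m\le\Lambda_{g,m}+\omega/c=L_{W_g}+\omega/c$. Let $t$ be the mass that $W_g$ gives to scores below $1/2$. Since $cW_g\le P_g$ pointwise,
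\[
1-t-m+2L_{W_g}(t)=\E_{S\sim W_g}[\min\{S,1-S\}]\le e/c.
\]
So the achievable matrix $(t,m,\Lambda_m(t))$ has conditional error at most $(e+2\omega)/c$.

(c) The lower bound follows from $U_g(\delta)-L_h(\delta)\le\delta$. For $0<w<1-\kappa$ we have $F_g(Q_h(w+\kappa))\ge F_h(Q_h(w+\kappa))-\kappa\ge w$, and so $Q_g(w)\le Q_h(w+\kappa)$. Integrating gives \eqref{eq:pair} with $\delta=\kappa$.

For the last bound, let $\delta=\Delta/(\Delta+2\sigma)\le1/2$. We have $U_g(1/2)\ge(\BR_g+\sigma)/2$, so concavity gives $U_g(\delta)\ge\delta(\BR_g+\sigma)$. Likewise $L_h(\delta)\le\delta(\BR_h-\sigma)$. As $2\sigma\delta=(1-\delta)\Delta$,
\[
U_g(\delta)-L_h(\delta)\ge\delta(\BR_g-\BR_h)+(1-\delta)\Delta\ge\BR_g-\BR_h.
\]

(d) In every group, both $1-\NPV$ and $\PPV$ are averages of scores. So for an informative fair post-processor, any $r$ strictly between them has the stated property.

Conversely, suppose $r$ exists. For small $x>0$ we have $L_g(x)/x<r<U_h(x)/x$ for all $g,h$, so $\delta^*<1$. Let $0<c<c^*=1-\delta^*$. For all $g,h$,
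\[
\frac{L_g(c)}{c}\le\frac{L_g(c^*)}{c^*}\le\frac{U_h(c^*)}{c^*}\le\frac{U_h(c)}{c}.
\]
Equality in the first step forces $Q_g$ to be constant on $(0,c^*)$, and then the leftmost term is below $r$. Equality in the last step similarly puts the rightmost term above $r$. So some step is strict, and $I(c)$ has an interior point $m$. For every $g$ we now have $L_g(c/2)\le L_g(c)/2<cm/2$ and $U_g(c/2)\ge U_g(c)/2>cm/2$. Hence $\Lambda_m(1/2)<m/2$, and the matrix $(1/2,m,\Lambda_m(1/2))$ is informative.
\end{proof}

The bounds in (c) are sharp. Take two groups with scores $a<b$, where $P_1(b)=1/2+x$, $P_2(b)=1/2-x$ and $0<x\le1/4$. Then $\Delta=2x(b-a)$ and $\sigma=(1/2-x)(b-a)$, and $U_1(\delta)-L_2(\delta)=\delta(b-a)$ for $\delta\le1/2$. Thus $\delta^*=2x=\kappa=\Delta/(\Delta+2\sigma)$, and $\delta^*/\Delta\to1$ as $b-a\to1$.

The method of \cite{CCD19} leaves retained scores unchanged, so it needs $c_gR\le P_g$ pointwise for every $g$. This gives the lower bound \eqref{eq:old}, which is at least the total variation distance between any two groups and hence at least $\kappa$. The difference from $\delta^*$ can be almost $1$, even when all APs have the same support (the \emph{nice} case of \cite{CCD19}).

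\begin{example}\label{ex:gap}
Take groups $g=1,\dots,n$ of equal size, with $n\ge2$, and let $0<\epsilon\le0.05$. Put $T_g=\{0.1+\epsilon g/n,\ 0.9+\epsilon g/n\}$. A score in group $g$ is uniform on $T_g$ with probability $1-\epsilon$, and uniform on $\bigcup_hT_h$ otherwise. The base rates are all different.

If $c_gR\le P_g$, then $c_g\le R(T_g)+\epsilon$. The sets $T_g$ are disjoint, so for every target $R$ the method of \cite{CCD19} defers on at least a fraction $1-1/n-\epsilon$ of the whole population. On the other hand, $\Delta\le\omega\le\epsilon$, $\sigma=0.4$ and $e=0.1$. Theorem~\ref{thm:rate} gives a fair post-processor that defers on at most $1.25\epsilon$ of each group and has conditional error $0.1+O(\epsilon)$.
\end{example}

\subsection{Unequal deferral rates}

It can be cheaper overall to defer more often in some groups than in others. Let $K$ be a polytope of acceptable confusion matrices, given by $q$ linear inequalities. Bounds on the conditional error and on each of the four measures have this form once denominators are cleared. Let $\psi$ be an affine function that is nonnegative on $K$. We wish to maximize
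\begin{equation}\label{eq:obj}
\psi(M)\sum_g\pi_gc_g
\end{equation}
over fair post-processors with matrix $M\in K$.

Taking $\psi=1$ minimizes the total deferral rate. Taking $\psi(M)$ to be the cost of a deferral minus the expected loss of a decision minimizes total expected cost. In that case the restriction $\psi\ge0$ discards only rules that are worse than always deferring.

\begin{theorem}\label{thm:alg}
Suppose there are $n$ groups with at most $k$ scores each. With $O\big((nk^2+q)^3(nk+q)\big)$ arithmetic operations, one can find a fair post-processor with $M\in K$ that maximizes \eqref{eq:obj}, or report that no fair post-processor has $M\in K$. For rational input the algorithm runs in polynomial time and the output is rational.
\end{theorem}

The proof eliminates the $n$ coverages, which leaves a problem in three dimensions. It then shows that an optimum lies at a vertex of an arrangement of planes.

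\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Written out, the conditions of Theorem~\ref{thm:hard} are
\[
L_g(c_gx)\le c_gy\le U_g(c_gx)\quad\text{for all $g$ and all }(x,y)\in\{(t,f),\ (1-t,m-f),\ (1,m)\}.
\]
By \eqref{eq:dual1}, they are equivalent to
\[
c_g(sx-y)\le A_g(s)\quad\text{and}\quad c_g(y-sx)\le B_g(s)\qquad\text{for all }s\in\Supp(P_g).
\]
So each group contributes at most $6k$ constraints $c_g\phi(M)\le\beta$, with $\phi$ affine and $\beta\ge0$ constant. As $c_g>0$, those with $\beta=0$ read $\phi(M)\le0$. Add them to $K$ to get a polytope $K'$. The other constraints, together with $c_g\le1$, say that $c_g\le1/\gamma_g(M)$, where $\gamma_g$ is the maximum of the constant $1$ and the affine functions $\phi/\beta$. The problem is thus feasible exactly when $K'$ is nonempty, and it amounts to maximizing
\[
\Phi(M)=\sum_g\pi_g\frac{\psi(M)}{\gamma_g(M)}\qquad\text{over }M\in K'.
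\]

Consider the planes in $\mathbb R^3$ given by the constraints of $K'$ and, for each $g$, by equating two of the affine functions that define $\gamma_g$. There are $O(nk^2+q)$ of them. They cut $K'$ into polytopes on each of which every $\gamma_g$ is affine. Let $M$ lie in one of these polytopes, and write it as a convex combination $\sum_j\mu_jM_j$ of that polytope's vertices. By the Cauchy--Schwarz inequality, for every $g$,
\[
\psi(M)^2=\Big(\sum_j\mu_j\psi(M_j)\Big)^2\le\gamma_g(M)\sum_j\mu_j\frac{\psi(M_j)^2}{\gamma_g(M_j)}.
\]
If $\psi(M)>0$, multiply by $\pi_g/(\psi(M)\gamma_g(M))$ and sum over $g$ to get
\[
\Phi(M)\le\sum_j\frac{\mu_j\psi(M_j)}{\psi(M)}\,\Phi(M_j)\le\max_j\Phi(M_j).
\]
If $\psi(M)=0$, then $\Phi(M)=0\le\max_j\Phi(M_j)$ as well.

Hence a maximizer is the unique intersection point of some three planes. We list these points, test each for membership in $K'$, and evaluate $\Phi$, at a cost of $O(nk+q)$ per point. For the best point we set $c_g=1/\gamma_g(M)$ and use the construction of Theorem~\ref{thm:hard}. That construction solves one piecewise linear equation and one linear equation per group. For rational input, all numbers involved are rational and of polynomial length.
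\end{proof}

\section{The Limits of Deferring for Intersecting Groups}\label{sec:intersect}

We now let groups intersect. The input is a list of disjoint \emph{cells}. Cell $i$ has a positive rational mass and a rational score $s_i$, and each group is a union of cells. The post-processor sees the score and all group memberships. We may treat it as seeing the cell, since it can choose at random, in proportion to mass, among cells that agree in score and memberships.

We assume that $\Pr[Y=1\mid\text{cell }i]=s_i$ for every $i$. This is stronger than multicalibration \cite{HKRR18} with respect to the groups, so the difficulty below is not caused by poor calibration. Fairness is defined as before, with any positive coverages allowed.

\begin{theorem}\label{thm:np}
Consider the problem of deciding whether an informative fair post-processor exists.
\begin{enumerate}
\item[(a)] It is solvable in polynomial time when the score takes at most three values.
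\item[(b)] It is NP-hard when the scores are $\frac15,\frac25,\frac35,\frac45$, even if every group contains all four.
\end{enumerate}
\end{theorem}

For disjoint groups, the answer under the hypothesis of (b) is always yes. For intersecting groups, (b) implies that the best total coverage of an informative fair post-processor cannot be approximated within any factor in polynomial time, unless $\mathrm P=\mathrm{NP}$.

Both parts rest on a reformulation in which the unknown confusion matrix is replaced by a single real number.

\begin{lemma}\label{lem:cert}
An informative fair post-processor exists if and only if there are a real number $r$ and affine functions $v_i(\tau)$, one per cell, such that
\begin{enumerate}
\item[(i)] for every group $g$, the polynomial $\sum_{i\in g}(s_i-\tau)v_i(\tau)$ is identically zero;
\item[(ii)] for every cell $i$, either $v_i\equiv0$ or $v_i(r)>0$;
\item[(iii)] every group has a cell with $v_i\not\equiv0$.
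\end{enumerate}
\end{lemma}
We call such a family of functions a \emph{certificate at $r$}.

\begin{proof}
Take an informative fair post-processor. Let $a=1-\NPV<b=\PPV$, and let $t\in(0,1)$ be its conditional probability of the output $0$. Let $x_i$ and $y_i$ be the masses in cell $i$ that receive $0$ and $1$, and put $C_g=\sum_{i\in g}(x_i+y_i)>0$. Define $v_i$ by $v_i(a)=x_i/t$ and $v_i(b)=y_i/(1-t)$. Fairness gives
\begin{equation}\label{eq:cert}
\sum_{i\in g}v_i(\tau)=C_g,\qquad \sum_{i\in g}s_iv_i(\tau)=C_g\tau
\end{equation}
at $\tau=a$ and $\tau=b$, and hence for all $\tau$. This implies (i) and (iii), and (ii) holds at $r=(a+b)/2$.

Conversely, take a certificate. The coefficient of $\tau^2$ in (i) shows that $\sum_{i\in g}v_i$ is a constant $C_g$. It is positive by (ii) and (iii), and \eqref{eq:cert} follows from (i). By (ii) we can choose $a<r<b$ with all $v_i(a),v_i(b)\ge0$. For a small enough $\eta>0$, output $0$ on mass $\eta v_i(a)$ of cell $i$, output $1$ on mass $\eta v_i(b)$, and defer on the rest. By \eqref{eq:cert}, every group has $t=1/2$, $1-\NPV=a$ and $\PPV=b$.
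\end{proof}

\subsection{Three score values}

\begin{proof}[Proof of Theorem~\ref{thm:np}(a)]
First fix a rational $r$. We maintain a set $Z$ of cells, initially empty, whose functions vanish in every certificate at $r$. Consider the polyhedral cone defined by (i), by $v_i(r)\ge0$ for all $i$, and by $v_i\equiv0$ for $i\in Z$. Use linear programming to look for a cell $i\notin Z$ with $v_i(r)=0$ throughout the cone. If there is one, then (ii) lets us add it to $Z$, and we repeat. If there is none, a sum of points of the cone has $v_i(r)>0$ for all $i\notin Z$. A certificate at $r$ then exists exactly when no group is contained in $Z$.

It remains to bound the number of values of $r$ to try. Let $a_1<a_2<a_3$ include all the scores, and let $p_1,p_2,p_3$ be the Lagrange basis for these nodes. Suppose $r$ and $r'$ lie in the same component of $\mathbb R\setminus\{a_1,a_2,a_3\}$. Define a linear map on polynomials of degree at most two by
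\[
Tz=\sum_{j=1}^3z(a_j)\frac{p_j(r)}{p_j(r')}\,p_j.
\]
It preserves vanishing at each node, and $(Tz)(r')=z(r)$. Given a certificate at $r$, apply $T$ to $(s_i-\tau)v_i(\tau)$. The result has the form $(s_i-\tau)\tilde v_i(\tau)$ with $\tilde v_i$ affine. Condition (i) is preserved by linearity, and $v_i\equiv0$ implies $\tilde v_i\equiv0$. Also $\tilde v_i(r')=v_i(r)(s_i-r)/(s_i-r')$ is a positive multiple of $v_i(r)$. So $(\tilde v_i)$ is a certificate at $r'$. It is therefore enough to try the three nodes and one point in each of the four components.
\end{proof}

\subsection{Four score values}

We reduce from linear multiplicative programming.

\begin{fact}[Matsui \cite{Mat96}]\label{fact:matsui}
The following problem is NP-hard. Given a nonempty rational polytope $\Pi$, described by linear inequalities, on which the coordinates $z_1,z_2$ are positive, and given a rational $\beta>0$, decide whether $\min_\Pi z_1z_2\le\beta$.
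\end{fact}

In the reduction, small groups force a certificate to encode a point $z\in\Pi$. Two further groups place a function of $r$ between $z_1$ and $1/z_2$.

\begin{proof}[Proof of Theorem~\ref{thm:np}(b)]
We first normalize an instance of Fact~\ref{fact:matsui}. Since $\log z_1+\log z_2$ is concave, the minimum is attained at a vertex, and so is a rational of polynomial length. Increasing $\beta$ by a sufficiently small rational of polynomial length makes the question equivalent to $\min_\Pi z_1z_2<\beta$. Rescale $z_1$ so that $z_1<1/3$ on $\Pi$, and then $z_2$ so that $\beta=1$. Translate the other coordinates and add slack variables, so that $\Pi=\{z\ge0:Az=d\}$ with $A$ and $d$ integral. Delete the coordinates that vanish on all of $\Pi$, which linear programming identifies, and then any zero rows. Points with all coordinates positive are now dense in $\Pi$. The question becomes:
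\begin{equation}\label{eq:question}
\text{is there a }z>0\text{ with }Az=d\text{ and }z_1z_2<1\,?
\end{equation}

The conditions of Lemma~\ref{lem:cert} are unchanged when one increasing affine map is applied to the scores, to $\tau$ and to $r$. So we may call the four scores $0,1,2,3$.

\paragraph{Registers.}
A \emph{register of level} $j\in\{1,2,3\}$ consists of a new \emph{upper} cell of score $j$, a new \emph{lower} cell of score $0$, and the group formed by these two cells. For this group, (i) reads $(j-\tau)v_{\rm up}=\tau v_{\rm low}$. Its solutions are
\[
v_{\rm up}(\tau)=\xi\tau,\qquad v_{\rm low}(\tau)=\xi(j-\tau),
\]
where $\xi$ is a real number, the \emph{value} of the register. Conditions (ii) and (iii) hold for the register exactly when $\xi>0$ and $0<r<j$. We will use registers of level $1$, so together these conditions say that all values are positive and $0<r<1$.

Given two sets $J,J'$ of registers, we can form a group from the upper cells of $J$ and the lower cells of $J'$. After division by $\tau$, condition (i) for this group is
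\begin{equation}\label{eq:gate}
\sum_{(\xi,j)\in J}\xi\,(j-\tau)\equiv\sum_{(\xi,j)\in J'}\xi\,(j-\tau).
\end{equation}

\paragraph{Linear equations.}
Create registers of level $1$ with values $h,\xi_1,\xi_2,\dots$, with one $\xi_i$ for each coordinate of $z$. On registers of level $1$, \eqref{eq:gate} can express that one value equals another, or is the sum of two others. Write each row of $A(\xi_i)_i=hd$ as an equality between two sums with positive integer coefficients. Both sums are nonempty, because the system has a positive solution. Compute each sum by copying, doubling and adding, and equate the results. This takes polynomially many auxiliary registers, whose values are determined and positive whenever $h$ and the $\xi_i$ are positive. These groups thus express exactly that $z=(\xi_i/h)_i$ is a positive solution of $Az=d$.

\paragraph{Changing level.}
Given a register of level $1$ and value $\xi$, create registers of levels $3$ and $2$, with values $\xi'$ and $\xi''$. Use \eqref{eq:gate} to impose
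\[
\xi(1-\tau)+\xi'(3-\tau)\equiv\xi''(2-\tau).
\]
This holds exactly when $\xi'=\xi$ and $\xi''=2\xi$. In this way we make copies of $h$ and $\xi_1$ at level $3$.

\paragraph{Two inequalities.}
Take registers $(\xi,j)$ and $(\xi',j')$ with $j\ne j'$. Form a group from the upper cell of the first, the lower cell of the second, and a new cell of score $0$. Condition (i) says that the function of the new cell is $\xi(j-\tau)-\xi'(j'-\tau)$. This is not identically zero, so (ii) says that it is positive at $r$. We use two such groups to impose
\[
h(1-r)>\xi_1(3-r)\qquad\text{and}\qquad h(3-r)>\xi_2(1-r).
\]
With $\rho=(1-r)/(3-r)$, these read $z_1<\rho<1/z_2$. As $r$ ranges over $(0,1)$, the number $\rho$ ranges over $(0,1/3)$. Since $0<z_1<1/3$, a suitable $r$ exists if and only if $z_1z_2<1$. Every group contains a cell of a register, so (iii) imposes nothing further. Hence a certificate exists if and only if the answer to \eqref{eq:question} is yes.

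\paragraph{Equal supports.}
Finally, create eight more cells, two of each score, and add all of them to every group. Choose one group $g_0$, and add the eight groups obtained by deleting one new cell from $g_0$. Subtracting the corresponding identities (i) shows that $v_i\equiv0$ on each new cell. Conversely, any earlier certificate extends by zero. So the answer is unchanged, and every group now contains all four scores. Giving all cells equal mass completes the reduction.
\end{proof}

\section{Implications for Models of Deferring}

\paragraph{Who is deferred.}
Canetti et al.\ suggested that a low deferral rate might require deferring on some individuals about whom the classifier is confident. At the optimal rate, deferrals are indeed forced onto the ends of the score range. Suppose $0<\delta^*=\delta_{gh}<1$. By continuity, \eqref{eq:pair} is an equality for this pair at $\delta^*$. By Lemma~\ref{lem:lower}, a fair post-processor with all deferral rates equal to $\delta^*$ must retain the smallest possible average score in $g$ and the largest possible in $h$. It therefore defers on the highest scores of $g$ and on the lowest scores of $h$.

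\paragraph{What is guaranteed.}
As in \cite{CCD19}, the equalities hold on the decided cases. The impossibility results of \cite{Cho17,KMR17} still apply to the combined system that includes the downstream decision maker. For disjoint groups, our results give the least workload that this decision maker must accept if the automated stage is to be fair.

\end{document}
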